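# RIGHT ANGLES FIT BEST: A COMPARISON THEOREM FOR SUBSET SELECTION AND SPARSE APPROXIMATION IN COMPLEX SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary of $N$ atoms offers $2^N$ least-squares fits to an input signal. Suppose that the input is complex white Gaussian noise, and assign an arbitrary energy budget to each fit. This paper proves that all the budgets are respected with at least the probability that obtains for $N$ orthonormal atoms. No hypothesis on coherence, conditioning or dimension is needed. In particular, no dictionary is more likely than an orthonormal one to mistake such noise for signal in subset selection. The theorem also limits the approximation power of dictionaries. For every $m$, orthonormal bases are optimal among all bases of $\mathbb C^d$ for $m$-term approximation of unit signals, both in the worst case and in mean square over the sphere. When $N/d\to\infty$ and $m/d\to0$, the least possible worst-case squared error is $(d/N)^{(1+o(1))m/d}$. The exact comparison is false for real noise, where a weaker version holds. The proof counts homogeneous polynomials.

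## 1. Introduction

Anyone who selects a few atoms from a large dictionary should want the answers to two questions.

1. How much of a signal that contains nothing but noise can the selected atoms explain?
2. How well can a few atoms approximate the least cooperative signal?

Tropp's report on convex relaxation [Tro04] describes the one-atom versions of these questions geometrically. It treats the dictionary as a set of lines in complex projective space. The first question then concerns how well the lines *quantize* the direction of the noise, and the second concerns how well they *cover* the space. The report observes that orthonormal bases are the optimal coverings of $\mathbb P^{d-1}(\mathbb C)$ by $d$ lines. It also cites evidence that redundancy improves approximation, and it lists random inputs among the directions for further work.

Sparse approximation, however, uses the *spans* of sets of atoms, and correlations with single atoms say little about spans. Two nearly parallel atoms can both be almost orthogonal to a signal that lies in the plane they generate. There are two customary responses. One is to assume incoherence, which excludes such pairs. The other is to take a union bound over all the spans, which ignores the fact that only $N$ vectors generate them.

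We show that neither is needed in complex space. The joint distribution function of all $2^N$ projection energies of white noise is bounded below by its value for orthonormal atoms. The idea of the proof is to replace energy by degree. The energy of a signal in a subspace depends on the angles between atoms. The degree of a monomial along a span of atoms does not. A homogeneous polynomial of low degree along a subspace is concentrated on signals with little energy in that subspace, so a count of monomials becomes a bound on a probability.

Section 2 states the major results and discusses earlier work. Section 3 collects background. Section 4 proves the comparison theorem and examines the real case. Sections 5 and 6 treat subset selection and $m$-term approximation, and Section 7 lists open questions. An appendix derives a quantitative form of the complex plank theorem.

## 2. Dictionaries, Noise and Approximation

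### 2.1. The Dictionary.

A *dictionary* $\mathscr D$ is a list of vectors $\varphi_\omega\in\mathbb C^d$, called *atoms*, indexed by $\Omega=\{1,\dots,N\}$. They form the columns of a matrix $\Phi$. For $\Lambda\subset\Omega$, let $P_\Lambda$ be the orthogonal projector onto the span of the atoms listed in $\Lambda$, with $P_\emptyset=0$. Only these spans matter, so we permit atoms that are unnormalized, repeated or zero. For a numerical vector $p$, we abbreviate $p(\Lambda)=\sum_{\lambda\in\Lambda}p_\lambda$. Norms are Euclidean, and logarithms are natural.

Three random objects recur.

- *White noise* $g\in\mathbb C^d$ has independent, circularly symmetric Gaussian entries with $\mathbb E|g_i|^2=1$.
- The direction $\nu=g/\|g\|$ is uniform on the unit sphere and independent of $\|g\|$.
- The variables $\xi_1,\dots,\xi_N$ are independent exponentials with mean one.

For orthonormal atoms, the energies $\|P_\Lambda g\|^2$ have the same joint law as the sums $\xi(\Lambda)$.

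### 2.2. The Comparison Theorem.

A *budget* is any function $b$ from the subsets of $\Omega$ to $[0,\infty]$.

**Theorem A.** *For every dictionary in $\mathbb C^d$ and every budget,*

$$
\Pr\{\|P_\Lambda g\|^2\le b(\Lambda)\text{ for all }\Lambda\}\ \ge\ \Pr\{\xi(\Lambda)\le b(\Lambda)\text{ for all }\Lambda\}. \tag{2.1}
$$

*If $N\le d$, then also*

$$
\Pr\{\|P_\Lambda \nu\|^2\le b(\Lambda)\text{ for all }\Lambda\}\ \ge\ \Pr\Big\{\sum\nolimits_{\lambda\in\Lambda}|\nu_\lambda|^2\le b(\Lambda)\text{ for all }\Lambda\Big\}. \tag{2.2}
$$

*Equality holds in both when the atoms are orthonormal.*

### 2.3. The Subset Selection Problem.

Given an input $s$ and a threshold $\tau>0$, the subset selection problem is

$$
\min_{c\in\mathbb C^\Omega}\ \|s-\Phi c\|^2+\tau^2\|c\|_0, \tag{2.3}
$$

where $\|c\|_0$ counts the nonzero coefficients.

**Theorem B.** *Let the input be complex white noise. For every dictionary, zero is the unique solution of* (2.3) *with probability at least $(1-e^{-\tau^2})^N$. Orthonormal atoms attain this bound.*

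### 2.4. Approximation with a Sparsity Constraint.

Define the *$m$-term covering radius*

$$
\operatorname{cover}_m(\mathscr D)=\max_{\|s\|=1}\ \min_{|\Lambda|\le m}\|s-P_\Lambda s\|.
$$

For $m=1$, this is the covering radius of [Tro04]. An orthonormal basis has $\operatorname{cover}_m^2=1-m/d$.

**Theorem C.** *For every basis of $\mathbb C^d$, there is a unit signal $s$ with $\|P_\Lambda s\|^2\le|\Lambda|/d$ for all $\Lambda$. Hence orthonormal bases minimize $\operatorname{cover}_m$ among all bases of $\mathbb C^d$, for every $m\le d$.*

**Theorem D.** *For every dictionary of $N$ atoms in $\mathbb C^d$, there is a unit signal $s$ with*

$$
\|P_\Lambda s\|^2\le 2\,\frac{|\Lambda|}{d}\,\log\Big(1+\frac{8N}{d}\Big)\qquad\text{for all }\Lambda .
$$

The logarithm involves only the redundancy $N/d$. Section 6 shows that the optimal leading constant tends to one as the redundancy grows.

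### 2.5. A Brief History.

Šidák [Šid67] and Khatri [Kha67] proved that independence minimizes the Gaussian probability of a symmetric box. Inequality (2.1) reduces to the complex form of their result when only singletons have finite budgets. Royen's correlation inequality [Roy14] applies to every budget, but it contributes a separate factor for every subset. For linearly independent atoms, the resulting lower bound in the setting of Theorem B is at most $\exp\{1-(1+e^{-\tau^2})^N\}$.

Statisticians have long studied the inflation of fit caused by subset selection; see Miller [Mil02]. The approaches include simulation [DH74, RP80], limit theorems for random designs [FSZ18] and weighted union bounds [BM01]. We know of no earlier exact comparison that covers all designs and all subsets.

For single atoms, the order of the bound in Theorem D is due to Bárány–Füredi [BF88], Carl–Pajor [CP88] and Gluskin [Glu89]. We follow Gluskin in passing from a bound on Gaussian measure to a bad signal. Exact results on real coverings by caps appear in [BP09, Bor22, Iva26]. For several atoms, the universal bounds in [FRGR06, AT08, MM18] rest on counting the $\binom Nm$ spans. When $m$ is small, counting produces $\log(N/m)$ where Theorem D has $\log(N/d)$.

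For sets of $d-1$ atoms, Theorem C is a case of Ball's complex plank theorem [Bal01]. Ortega-Moreno [OM21] and Glazyrin, Karasev and Polyanskii [GKP23] prove plank theorems by maximizing a single polynomial on the sphere. Theirs is the method closest to ours. We use a whole space of polynomials, and we convert its dimension into measure by a trace argument of the kind familiar from Landau's work on sampling [Lan67]. Other Gaussian inequalities that exploit complex structure appear in [AdR98, BCE22].

## 3. Spheres, Polynomials and Dictionaries

### 3.1. The Uniform Measure.

Write $\sigma$ for the law of $\nu$. We need two standard facts, both of which follow from $\nu=g/\|g\|$.

First, $(|\nu_1|^2,\dots,|\nu_d|^2)$ is uniformly distributed on the probability simplex.

Second, split $\mathbb C^d=\mathbb C^\ell\times\mathbb C^{d-\ell}$ with $0<\ell<d$. Then

$$
\nu=(\sqrt u\,\hat x,\ \sqrt{1-u}\,\hat y), \tag{3.1}
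$$

where $u,\hat x,\hat y$ are independent, $\hat x$ and $\hat y$ are uniform unit vectors, and $u$ has the law $\mathrm{Beta}(\ell,d-\ell)$. Recall that $\mathrm{Beta}(p,q)$ has density proportional to $u^{p-1}(1-u)^{q-1}$, mean $p/(p+q)$, and variance at most $1/(4(p+q))$.

### 3.2. Homogeneous Polynomials.

Let $H_k$ be the space of holomorphic polynomials on $\mathbb C^d$ that are homogeneous of degree $k$. We give it the inner product of $L^2(\sigma)$.

**Proposition 3.1.** *If $\{f_j\}$ is an orthonormal basis of $H_k$, then $\sum_j|f_j(s)|^2=\dim H_k$ for every unit vector $s$.*

*Proof.* The sum does not depend on the choice of orthonormal basis. Composition with a unitary map of $\mathbb C^d$ carries one orthonormal basis to another, so the sum is constant on the sphere. Integration identifies the constant. □

### 3.3. Degree Along a Subspace.

A polynomial $f$ has *degree at most $r$ along a subspace $V$* if, for every $s$, the polynomial $v\mapsto f(s+v)$ on $V$ has degree at most $r$. The polynomials with this property form a linear space.

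Suppose that the dictionary is a basis, and write $c(s)=\Phi^{-1}s$. For each vector $a$ of nonnegative integers, define the *dictionary monomial*

$$
M_a(s)=\prod_{\omega\in\Omega}c_\omega(s)^{a_\omega}.
$$

**Proposition 3.2.** *The monomials $M_a$ with $a(\Omega)=k$ form a basis of $H_k$. Along the range of $P_\Lambda$, the monomial $M_a$ has degree at most $a(\Lambda)$.*

*Proof.* The first claim holds because $c$ is an invertible linear change of variables. Adding to $s$ a combination of the atoms in $\Lambda$ changes only the coefficients $c_\lambda(s)$ with $\lambda\in\Lambda$. This proves the second. □

The dictionary monomials may be very far from orthogonal. We shall use only their linear independence.

## 4. Fundamental Lemmata

### 4.1. Dimension and Concentration.

The first lemma says that a set on which many polynomials concentrate must be large.

**Lemma 4.1 (Dimension).** *Let $W$ be a subspace of $H_k$, and let $A$ be a measurable subset of the sphere. Suppose that $\int_A|f|^2\,d\sigma\ge(1-\eta)\int|f|^2\,d\sigma$ for every $f\in W$. Then*

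$$
\sigma(A)\ge(1-\eta)\,\frac{\dim W}{\dim H_k}.
$$

The second lemma says where a polynomial concentrates.

**Lemma 4.2 (Concentration).** *Let $P$ be the orthogonal projector onto a subspace $V$. Fix $\beta\ge0$, $\varepsilon>0$ and $k\ge2d/\varepsilon$. If $f\in H_k$ has degree at most $\beta k$ along $V$, then*

$$
\int_{\{\|Ps\|^2>\beta+\varepsilon\}}|f|^2\,d\sigma\ \le\ \frac1{k\varepsilon^2}\int|f|^2\,d\sigma .
$$

The estimate is uniform over a linear space of polynomials. Thus it survives any cancellation among dictionary monomials, which is why no condition number enters our results.

### 4.2. Proofs of the Lemmata.

*Proof of Lemma 4.1.* Choose an orthonormal basis $f_1,\dots,f_n$ of $W$. It extends to an orthonormal basis of $H_k$, so Proposition 3.1 gives $\sum_{j\le n}|f_j|^2\le\dim H_k$ on the sphere. Integrating over $A$, we obtain $(1-\eta)\,n\le\sigma(A)\dim H_k$. □

*Proof of Lemma 4.2.* Assume that $f\ne0$, and put $\ell=\dim V$. If $\ell=0$, the region of integration is empty. If $\ell=d$, the hypothesis forces $\beta\ge1$, and the region is again empty.

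Otherwise, choose orthonormal coordinates $(x,y)$ in which $V=\{y=0\}$. The hypothesis means that

$$
f=\sum_{0\le j\le\min(\beta k,\,k)}f_j,
$$

where $f_j$ is homogeneous of degree $j$ in $x$ and of degree $k-j$ in $y$. The map $(x,y)\mapsto(e^{i\theta}x,y)$ preserves $\sigma$ and the region of integration, and it multiplies $f_j$ by $e^{ij\theta}$. Hence the $f_j$ are mutually orthogonal, both on the region and on the whole sphere. It suffices to prove the estimate for each nonzero $f_j$.

In the coordinates (3.1), we have $\|Ps\|^2=u$ and

$$
|f_j(s)|^2=u^j(1-u)^{k-j}\,|f_j(\hat x,\hat y)|^2 .
$$

Under the probability measure proportional to $|f_j|^2d\sigma$, the variable $u$ therefore has the law $\mathrm{Beta}(j+\ell,\ k-j+d-\ell)$. Its mean is

$$
\frac{j+\ell}{k+d}\le\beta+\frac dk\le\beta+\frac\varepsilon2,
$$

and its variance is at most $1/(4k)$. By Chebyshev's inequality, $u$ exceeds $\beta+\varepsilon$ with probability at most $1/(k\varepsilon^2)$. □

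### 4.3. Proof of Theorem A.

*Step 1: Bases.* Suppose that the dictionary is a basis. In proving (2.2), we may replace $b$ with $\min(b,1)$. Fix $\varepsilon>0$ and $k\ge2d/\varepsilon$. Let $W_k$ be the span of the monomials $M_a$ for which

$$
a(\Omega)=k\qquad\text{and}\qquad a(\Lambda)\le k\,(b(\Lambda)+\varepsilon)\quad\text{for all }\Lambda .
$$

By Proposition 3.2, every element of $W_k$ has degree at most $k(b(\Lambda)+\varepsilon)$ along the range of $P_\Lambda$. Define

$$
A_\varepsilon=\{s:\ \|s\|=1,\ \ \|P_\Lambda s\|^2\le b(\Lambda)+2\varepsilon\text{ for all }\Lambda\}.
$$

Apply Lemma 4.2 to each of the $2^d$ subsets, and add the results. We find that the hypothesis of Lemma 4.1 holds for $W_k$ and $A_\varepsilon$ with $\eta=2^d/(k\varepsilon^2)$. Thus

$$
\sigma(A_\varepsilon)\ge\Big(1-\frac{2^d}{k\varepsilon^2}\Big)\frac{\dim W_k}{\dim H_k}. \tag{4.1}
$$

The ratio of dimensions is the fraction of grid points $p=a/k$ in the probability simplex that satisfy $p(\Lambda)\le b(\Lambda)+\varepsilon$ for all $\Lambda$. As $k\to\infty$, the uniform distribution on the grid converges weakly to the uniform distribution on the simplex, which is the law of $(|\nu_\lambda|^2)_\lambda$. The strict inequalities $p(\Lambda)<b(\Lambda)+\varepsilon$ define a relatively open set that contains $\{p: p(\Lambda)\le b(\Lambda)\text{ for all }\Lambda\}$. It follows that the limit inferior of the ratio is at least the right-hand side of (2.2).

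Let $k\to\infty$ in (4.1), and then let $\varepsilon\downarrow0$. The sets $A_\varepsilon$ decrease to the event on the left-hand side of (2.2). This proves (2.2) for bases.

*Step 2: Arbitrary atoms with $N\le d$.* Choose a sequence of bases of $\mathbb C^d$ whose first $N$ vectors converge to the given atoms. Give an infinite budget to every set that contains an index larger than $N$. Let $P^{(n)}_\Lambda$ denote the projectors for the $n$th basis, and let $A^{(n)}$ be the set of unit signals that meet all its budgets. By Step 1, $\sigma(A^{(n)})$ is at least the right-hand side of (2.2).

The formula

$$
\|P_\Lambda s\|^2=\sup_{\operatorname{supp}c\subset\Lambda}\ \big[\,2\operatorname{Re}\langle s,\Phi c\rangle-\|\Phi c\|^2\,\big]
$$

expresses the energy as a supremum of continuous functions of the atoms. Therefore $\|P_\Lambda s\|^2\le\liminf_n\|P_\Lambda^{(n)}s\|^2$. A signal that belongs to infinitely many $A^{(n)}$ must then meet the budgets for the original dictionary. Since $\sigma(\limsup A^{(n)})\ge\limsup\sigma(A^{(n)})$, we obtain (2.2).

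*Step 3: White noise.* Pad the atoms with zeros until the dimension is at least $N$, and pad $g$ with independent noise. This changes none of the energies. Condition on $\|g\|^2=\rho$, and apply (2.2) with the budget $b/\rho$. Averaging over $\rho$ yields (2.1), because the squared moduli of the first $N$ noise coordinates are independent exponentials.

The claim about equality follows from unitary invariance. □

### 4.4. Are Complex Scalars Necessary?

They are necessary for the exact comparison, although much survives without them.

**Proposition 4.3.** *Let the atoms be real, and let $x,x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$.*

1. *For every budget and every even $q$, the probability that $\sum_{j\le q}\|P_\Lambda x_j\|^2\le b(\Lambda)$ for all $\Lambda$ is at least its value for $N$ orthonormal atoms.*
2. *For every budget,*
$$
\Pr\{\|P_\Lambda x\|^2\le b(\Lambda)\text{ for all }\Lambda\}\ge\Pr\{2\,\xi(\Lambda)\le b(\Lambda)\text{ for all }\Lambda\}^{1/2}.
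$$
3. *The first statement fails for $q=1$, already when $N=d=3$.*

*Proof.* The vectors $g_j=(x_{2j-1}+ix_{2j})/\sqrt2$ are independent complex white noises. Since the projectors are real,

$$
2\|P_\Lambda g_j\|^2=\|P_\Lambda x_{2j-1}\|^2+\|P_\Lambda x_{2j}\|^2 .
$$

Stack $g_1,\dots,g_{q/2}$ into one vector, and place a copy of the dictionary in each block. Give the union of the copies of $\Lambda$ the budget $b(\Lambda)/2$, and give all other sets infinite budgets. Then (2.1) yields the first claim. When $q=2$, the event in the first claim implies that $x_1$ and $x_2$ separately meet the budgets. Independence yields the second claim.

For the third, let the atoms be the basis dual to

$$
\psi_j=(\cos(2\pi j/3),\ \sin(2\pi j/3),\ \varepsilon),\qquad j=1,2,3,
$$

where $\varepsilon>0$. Give each pair of atoms the budget $t^2$, and leave the other sets unconstrained. The pairs span the planes $\psi_j^\perp$, so the event is the intersection of three solid cylinders of radius $t$ with axes $\psi_j$.

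Take $t=1$ and let $\varepsilon\to0$. The bodies are uniformly bounded, and the section of the limiting body at height $z$ is a regular hexagon of inradius $\sqrt{1-z^2}$. The volume therefore tends to

$$
\int_{-1}^1 2\sqrt3\,(1-z^2)\,dz=8/\sqrt3<4.62 .
$$

Orthonormal atoms give the Steinmetz tricylinder, whose volume is $16-8\sqrt2>4.68$. Fix a small $\varepsilon$. As $t\to0$, the ratio of the two Gaussian probabilities tends to the ratio of the volumes, which is less than one. □

## 5. Subset Selection

### 5.1. Results.

For $1\le m\le N$ and $t\ge0$, define

$$
E_m=\max_{|\Lambda|\le m}\|P_\Lambda g\|^2,\qquad Z(t)=\max_\Lambda\big[\|P_\Lambda g\|^2-t|\Lambda|\big].
$$

Thus $E_m$ is the most noise energy that $m$ atoms can explain, and $\|g\|^2-Z(\tau^2)$ is the optimal value of (2.3) for the input $g$. Let $S_m$ be the sum of the $m$ largest among $\xi_1,\dots,\xi_N$, and put

$$
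h(m,N)=m\Big(1+\sum_{i=m+1}^N\frac1i\Big)\le m\log\frac{eN}{m}.
$$

**Theorem 5.1 (Fitting Noise).** *Every dictionary in $\mathbb C^d$ has the following properties.*

1. *For all $b_1,\dots,b_N\ge0$,*
$$\Pr\{E_m\le b_m\text{ for all }m\}\ge\Pr\{S_m\le b_m\text{ for all }m\}.$$
*In particular, $\mathbb E\,E_m\le h(m,N)$.*
2. *The variable $Z(t)$ is stochastically dominated by $\sum_\omega(\xi_\omega-t)_+$. In particular, $\mathbb E\,Z(t)\le Ne^{-t}$.*
3. *For the input $g$, the expected number of atoms in a solution of* (2.3) *is at most $eNe^{-\tau^2}$.*

Orthonormal atoms attain the first two bounds, and they attain the third up to the factor $e$.

The first part supplies a significance test. Choose the numbers $b_m$ so that the right-hand side is at least $1-\delta$. This calibration involves only $N$ independent exponentials. Now select a set $\Lambda$ from the data by any method, such as convex relaxation, greedy pursuit or exhaustive search. If the input is white noise, the probability that its energy in the selected span exceeds $b_{|\Lambda|}$ is at most $\delta$. When $N\le d$, inequality (2.2) gives the corresponding test for the *fraction* of energy explained, so the noise level need not be known.

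The next result allows a signal to be present. Theorem B is the case $\Lambda_0=\emptyset$.

**Theorem 5.2 (Superfluous Atoms).** *Let $s=s_0+g$, where the fixed signal $s_0$ lies in the span of the atoms listed in $\Lambda_0$. With probability at least $(1-e^{-\tau^2})^{N-|\Lambda_0|}$, no solution of* (2.3) *has a support that properly contains $\Lambda_0$.*

For real atoms and standard real noise, the same proof with Proposition 4.3 gives the bound $(1-e^{-\tau^2/2})^{(N-|\Lambda_0|)/2}$. For example, take Akaike's threshold $\tau^2=2$. On pure noise, every real design selects the empty model with probability at least $0.795^N$. The value for an orthonormal design is about $0.843^N$.

### 5.2. Proofs.

*Proof of Theorem 5.1.* The inequality in the first part is (2.1) with $b(\Lambda)=b_{|\Lambda|}$ and $b(\emptyset)=0$. Sending all but one of the $b_m$ to infinity shows that $S_m$ stochastically dominates $E_m$. The $j$th largest exponential has mean $\sum_{i=j}^N1/i$, whence $\mathbb E\,S_m=h(m,N)$.

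For the second part, use the budget $b(\Lambda)=z+t|\Lambda|$ with $z\ge0$. Then observe that

$$
\max_\Lambda\,[\xi(\Lambda)-t|\Lambda|]=\sum\nolimits_\omega(\xi_\omega-t)_+
\qquad\text{and}\qquad \mathbb E(\xi_\omega-t)_+=e^{-t}.
$$

For the third, put $t=\tau^2$. The bound exceeds $N$ when $t<1$. If $t\ge1$ and $\Lambda$ is the support of a solution, then

$$
Z(t-1)\ge\|P_\Lambda g\|^2-(t-1)|\Lambda|=Z(t)+|\Lambda|\ge|\Lambda| .
$$

Take expectations and apply the second part. □

*Proof of Theorem 5.2.* Form a new dictionary from the $N-|\Lambda_0|$ vectors $(I-P_{\Lambda_0})\varphi_\omega$ with $\omega\notin\Lambda_0$. Its projectors are $Q_\Gamma=P_{\Lambda_0\cup\Gamma}-P_{\Lambda_0}$, and they annihilate $s_0$.

Suppose that a solution has support $\Lambda_0\cup\Gamma$, where $\Gamma$ is nonempty and disjoint from $\Lambda_0$. Comparing it with the least-squares fit over $\Lambda_0$ gives $\|Q_\Gamma g\|^2\ge\tau^2|\Gamma|$. Equality has probability zero. Apply (2.1) to the new dictionary with the budget $\tau^2|\Gamma|$. The exponentials meet this budget precisely when each is at most $\tau^2$, which gives the stated probability. □

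## 6. Approximation with a Sparsity Constraint

### 6.1. Bases.

The following result contains Theorem C, which is the case of uniform $p$.

**Theorem 6.1 (Optimal Bases).** *Let the dictionary consist of $d$ atoms in $\mathbb C^d$.*

1. *For each probability vector $p$, there is a unit signal $s$ with $\|P_\Lambda s\|^2\le p(\Lambda)$ for all $\Lambda$.*
2. *For $1\le m\le d$, the error $\min_{|\Lambda|\le m}\|\nu-P_\Lambda\nu\|^2$ is stochastically smallest when the atoms are orthonormal. Its mean is at least $1-h(m,d)/d$, with equality in that case.*

To gauge the improvement, take $m=d/2$ with $d$ large. Adding the volumes of neighborhoods of the spans bounds the squared error below by about $0.067$. The sharp bounds are $(1-\log2)/2\approx0.153$ on average and $1/2$ in the worst case.

*Proof.* Use the budget $p(\Lambda)+\varepsilon$ in (2.2). The right-hand side is positive because its event contains a neighborhood of $p$ in the simplex. So the unit signals that meet this budget form a nonempty compact set. These sets decrease as $\varepsilon\downarrow0$, and any point of their intersection proves the first claim.

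For the stochastic comparison, use a budget that is constant on sets of size at most $m$ and infinite elsewhere. Since $\|g\|$ and $\nu$ are independent, the mean error is $1-\mathbb E\,E_m/d$. Now apply Theorem 5.1. □

Theorem C fails for real signals. For the basis in the proof of Proposition 4.3, every real unit signal lies within distance $\frac12+\varepsilon$ of one of the planes $\psi_j^\perp$. For small $\varepsilon$, this beats the orthonormal value $1/\sqrt3$.

### 6.2. The General Case.

Theorem D is the case $\theta=\frac12$ of the next result.

**Theorem 6.2 (Simultaneous Deep Hole).** *Fix $0<\theta<1$. For every dictionary of $N$ atoms in $\mathbb C^d$, there is a unit signal $s$ such that*

$$
\|P_\Lambda s\|^2\le\frac{|\Lambda|}{(1-\theta)\,d}\ \log\Big(1+\frac{2N}{\theta^2d}\Big)\qquad\text{for all }\Lambda .
$$

*If the atoms are real, there is a real unit signal that satisfies twice this bound.*

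From here we can determine how much approximation power a large redundancy provides.

**Theorem 6.3 (The Value of Redundancy).** *For each $\varepsilon\in(0,1)$, there is a number $\alpha_0$ with the following property. Whenever $N\ge\alpha_0d$ and $1\le m<d$,*

$$
\Big(\frac dN\Big)^{(1+\varepsilon)\,m/(d-m)}\ \le\ \inf_{\mathscr D}\ \operatorname{cover}_m(\mathscr D)^2\ \le\ \Big(\frac dN\Big)^{(1-\varepsilon)\,m/d},
$$

*where the infimum runs over dictionaries of $N$ atoms in $\mathbb C^d$. Matching pursuit over a single dictionary achieves the upper bound for every $m$.*

The exponents agree asymptotically when $m/d\to0$. In that regime, exhaustive search over the best dictionary has the same worst-case exponent as a greedy algorithm over a good covering. The upper bound, and the lower bound for large $m$, use standard covering arguments; compare [BW03, MM18]. The new ingredient is the lower bound for small $m$, which makes $\alpha_0$ independent of $d$ and $m$.

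### 6.3. Proofs of the Lower Bounds.

*Proof of Theorem 6.2.* Put $t=\log(1+2N/(\theta^2d))$. By (2.1), the event that $\|P_\Lambda g\|^2\le t|\Lambda|$ for all $\Lambda$ has probability at least

$$
(1-e^{-t})^N=\Big(1+\frac{\theta^2d}{2N}\Big)^{-N}>e^{-\theta^2d/2}.
$$

Meanwhile, $\|g\|^2$ is a sum of $d$ independent exponentials, so Chernoff's bound gives

$$
\Pr\{\|g\|^2\le(1-\theta)d\}\le\big[(1-\theta)e^\theta\big]^d\le e^{-\theta^2d/2}.
$$

Hence some vector in the first event has squared norm greater than $(1-\theta)d$. Normalize it to obtain $s$.

For real atoms, $\|P_\Lambda s\|^2=\|P_\Lambda\operatorname{Re}s\|^2+\|P_\Lambda\operatorname{Im}s\|^2$. One of the two parts has squared norm at least $\frac12$. Normalize that part. □

For the rest of the section, put $\alpha=N/d$ and $L=\log\alpha$. Each $o(1)$ tends to zero as $\alpha\to\infty$, uniformly in $d$ and $m$.

*Proof of the lower bound in Theorem 6.3.* Write $\delta=\operatorname{cover}_m(\mathscr D)^2$.

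Suppose first that $m<d/L^2$. Theorem 6.2 with $\theta=1/L$ gives $\delta\ge1-(1+o(1))\,mL/d$. Since $mL/d<1/L$, it follows that $-\log\delta\le(1+o(1))\,mL/d$.

Suppose next that $m\ge d/L^2$. The squared distance from $\nu$ to a fixed $m$-dimensional subspace has the law $\mathrm{Beta}(d-m,m)$. Bounding the factor $(1-u)^{m-1}$ in its density by one, we see that it is at most $\delta$ with probability no greater than $\binom{d-1}{m-1}\delta^{d-m}$. The sphere is covered by $\binom Nm$ such events. Therefore

$$
1\le\binom Nm\binom{d-1}{m-1}\delta^{d-m}\le\Big(\frac{eN}m\Big)^m\Big(\frac{ed}m\Big)^m\delta^{d-m}.
$$

Take logarithms and use $d/m\le L^2$ to reach

$$
-\log\delta\le\frac m{d-m}\,(L+2+4\log L).
$$

In both cases, the desired bound holds once $\alpha$ is large enough. □

### 6.4. A Greedy Algorithm Attains the Upper Bound.

We begin with a covering in low dimension. Put $L'=L-2-2\log L$.

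**Lemma 6.4.** *Suppose that $\alpha$ exceeds an absolute constant and that $2\le r\le3L^2$. Then $\mathbb C^r$ contains a dictionary of $\lfloor\alpha r\rfloor$ atoms with $\operatorname{cover}_1^2\le e^{-L'/r}$.*

*Proof.* The sine of the angle between two lines is a metric on $\mathbb P^{r-1}(\mathbb C)$. By (3.1), a ball of radius $\rho\le1$ has measure $\rho^{2(r-1)}$. Choose $\rho$ so that this measure is $L^2/\alpha$.

Take a maximal set of lines at mutual distances at least $\rho/r$. Comparing volumes shows that it has at most $(2r/\rho)^{2(r-1)}\le(2r)^{2r}\alpha$ members. Draw $\lfloor\alpha r\rfloor$ independent uniform lines. The probability that a given member is farther than $\rho$ from all of them is at most $e^{-rL^2/2}$. For large $L$, we have $2r\log(2r)+L<rL^2/2$ throughout the stated range of $r$. Hence some draw comes within $\rho$ of every member.

The covering radius of this draw is at most $(1+1/r)\rho$. Its square is at most $(e^2L^2/\alpha)^{1/(r-1)}=e^{-L'/(r-1)}\le e^{-L'/r}$. □

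*Proof of the upper bound in Theorem 6.3.* If $d\le3L^2$, apply the lemma with $r=d$.

Otherwise, split $\mathbb C^d$ into orthogonal blocks whose dimensions lie in $[L^2,3L^2]$, and apply the lemma in each block. This uses at most $N$ atoms, and we add arbitrary atoms to reach $N$. Every unit signal has energy at least $r/d$ in some block of dimension $r$. One atom from that block captures energy at least

$$
\frac rd\big(1-e^{-L'/r}\big)\ge\frac{L'}d\Big(1-\frac{L'}{2r}\Big)\ge\frac{L'}d\Big(1-\frac1{2L}\Big).
$$

In either case, we have a dictionary with $\operatorname{cover}_1^2\le\exp\{-(1-o(1))L/d\}$.

Matching pursuit [MZ93] repeatedly subtracts from the residual its projection onto the nearest line of the dictionary. Each step multiplies the squared norm of the residual by at most $\operatorname{cover}_1^2$. After $m$ steps, the squared error is at most $\exp\{-(1-o(1))\,mL/d\}$. □

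## 7. Horizons

Three questions remain. First, the real counterexample uses a budget that constrains only pairs. We do not know whether orthonormal atoms are extremal for real noise under the linear budget $\tau^2|\Lambda|$ of subset selection.

Second, inequality (2.1) makes no use of the dimension. When $N>d$, a sharper comparison might identify the best dictionaries at a fixed redundancy.

Third, one may ask whether the optimal value of the $\ell_1$ relaxation of (2.3) obeys a similar comparison for unit-norm atoms. That value depends on the sizes of the coefficients as well as on the spans, so our count of monomials does not apply to it.

## Appendix A. Complex Planks

Ball's theorem [Bal01] states that, for unit vectors $\psi_j$ in a complex Hilbert space and nonnegative numbers $t_j$ with sum one, some unit vector $s$ satisfies $|\langle s,\psi_j\rangle|^2\ge t_j$ for every $j$. When the sum is less than one, Theorem A gives a sharp bound on the measure of the set of such vectors.

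**Corollary A.1.** *Let $\psi_1,\dots,\psi_d$ be unit vectors in $\mathbb C^d$, where $d\ge2$. Let $t_1,\dots,t_d\ge0$ have sum $T$. Then*

$$
\Pr\{|\langle\nu,\psi_j\rangle|^2\ge t_j\text{ for all }j\}\ge(1-T)_+^{d-1}
\qquad\text{and}\qquad
\Pr\{|\langle g,\psi_j\rangle|^2\ge t_j\text{ for all }j\}\ge e^{-T}.
$$

*Equality holds for orthonormal vectors.*

*Proof.* For the first inequality, we may assume that $T<1$. Suppose that the $\psi_j$ are linearly independent, and take their dual basis as the dictionary. Then $\|P_{\Omega\setminus\{j\}}\nu\|^2=1-|\langle\nu,\psi_j\rangle|^2$. Give these sets the budgets $1-t_j$, and leave the others unconstrained. The right-hand side of (2.2) is the relative volume of $\{p:p_j\ge t_j\text{ for all }j\}$ in the simplex, which equals $(1-T)^{d-1}$. Dependent vectors follow by approximation, as in Step 2 of Section 4.3.

For the second inequality, condition on $\|g\|^2=\rho$ and integrate the first:

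$$
\int_T^\infty\Big(1-\frac T\rho\Big)^{d-1}\frac{\rho^{d-1}e^{-\rho}}{(d-1)!}\,d\rho=e^{-T}.
$$

For orthonormal vectors, every step is an equality. □

Thus the entries of a circularly symmetric complex Gaussian vector are at least as likely to be simultaneously large in modulus as independent entries with the same variances.
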